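# How Fast Can Genetic Signals Decay? A Gap Criterion and the Exact Message Cost of Distributed Signal Region Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed binary and re-search algorithm (dBiRS) splits the genome among machines and lowers its thresholds as the search narrows, so that strong signals can reveal weak ones. We ask how weak these signals can be, and how much communication is needed to find them. Consider $p$ independent segments with arbitrary linkage disequilibrium inside each. Suppose that $p^{o(1)}$ of them carry signals of energies $2r_j\log p$, separated by gaps of at most $p^{b_j}$. To first order, the signals can be located exactly if and only if every run of consecutive signals has total strength $\sum r_j$ at least the sum of the exponents of the gaps touching it, the largest omitted. For every such configuration and every fixed number $R$ of rounds, we determine the exact exponent of the number of messages that the machines must send. One round always attains the centralized limit if all $K$ machines may report. Some decaying configurations need about $K^{1/R}$ messages, while for others extra rounds save nothing. A single algorithm attains these limits without knowing the strengths or the gaps, and it controls the family-wise error rate in the strong sense under any covariance.

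*Keywords:* family-wise error rate, signal region detection, distributed inference, exact recovery

## 1 Introduction

Whole-genome association studies search for a few signal regions among millions of variants. An isolated signal among $p$ independent tests can be located only if its $z$-score reaches about $\sqrt{2\log p}$ (Butucea et al., 2018). Scan methods improve on this by pooling evidence inside a region (Jeng et al., 2010; Li et al., 2022), but each region must still pass a genome-wide threshold by itself.

The BiRS algorithm of Zhang et al. (2023) lets regions help each other. It discards unpromising segments and recomputes its critical value on what remains. Wang et al. (2025) extended it to dBiRS, in which $K$ local machines each search one block and report once to a central machine. They prove size control under the global null, and consistency for signals of decaying strength. Their condition on the $r$-th region is a mean of at least $C_1[\log\{(p-\sum_{v<r}p_v)n\}/n]^{1/2}$, where $p$ counts variants, $p_v$ are the lengths of the stronger regions, $n$ is the sample size and $C_1$ is a large constant. For sparse signals this bound hardly changes with $r$, and it does not depend on where the regions lie. This leaves a basic question open. How fast can signals really decay, and what must the machines tell each other to find them?

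We answer both parts to first order. The limit of decay is a condition on the logarithms of the gaps between signals. The least number of messages in $R$ rounds is $p^{a_R}$, where $a_R$ solves an explicit scheduling problem. Both results hold for each pattern of strengths and gaps, and the lower bounds apply even to procedures that know the pattern. They show that the one-round architecture of dBiRS need lose no power. They also give configurations that are exactly recoverable in one round although dBiRS usually returns nothing.

Several lines of work are related. Roeder and Wasserman (2009) study weighted thresholds for association tests. Cao and Wu (2022) and Liu et al. (2025) study signals in contiguous clusters or given groups. Conditions over all subsets of the signals appear in compressed sensing (Jin et al., 2011) and for planted subgraphs (Mossel et al., 2023), and our criterion is of that kind. Communication bounds for Gaussian means (Braverman et al., 2016; Amiraz et al., 2022; Cai and Wei, 2022) divide the samples among machines, whereas dBiRS divides the coordinates. Pournaderi (2026) controls the false discovery rate over a network with limited communication. Charging only for machines that speak follows the censoring model of Rago et al. (1996). To our knowledge, neither the gap criterion nor the exponent $a_R$ has appeared before.

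We borrow three techniques: Gaussian data splitting (Rasines and Young, 2023), e-values (Vovk and Wang, 2021), and bounding an error probability through the posterior probability of the truth, as in information-spectrum converses (Verdú and Han, 1994).

Section 2 describes the model, the algorithm and the results. Section 3 works out two examples, and Section 4 discusses limitations. The theorems are stated in the Appendix and proved in the Supplementary Material that follows it.

## 2 Distributed detection algorithm

### 2.1 Segment statistics

We work with the Gaussian limit of the marginal scores,
$$U\sim\mathcal N(\mu,\Sigma),\qquad \mu=\Sigma\beta,$$
where $\beta$ is the vector of effects scaled by $\sqrt n$, and $\Sigma$ is known and has positive diagonal. The variants are grouped into $p\ge3$ consecutive segments $I_1,\dots,I_p$ of at most $2^s$ variants each. Segment $i$ is *null* if $\mu(I_i)=0$. Let $S^*$ be the set of non-null segments. The signal regions are its runs of consecutive elements.

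When $\Sigma$ is block diagonal with a block $\Sigma_i$ for each segment, the *energy* of segment $i$ is $\lambda_i=\beta(I_i)^\top\Sigma_i\beta(I_i)$. A segment has *strength* $r$ if $\lambda_i=2r\log p$, so $r=1$ is the genome-wide threshold.

Let $\mathcal J_i$ be the family of nonempty subsets of $I_i$ with at most $m$ variants. For $J\in\mathcal J_i$ put $Q_J(z)=z_J^\top\Sigma_{JJ}^{+}z_J$, and let $\nu_J$ be the rank of $\Sigma_{JJ}$. Define
$$e_i(z)=\frac1{|\mathcal J_i|}\sum_{J\in\mathcal J_i}(\log p)^{-\nu_J/2}\exp\Big\{\Big(1-\frac1{\log p}\Big)\frac{Q_J(z)}2\Big\}.$$
By the $\chi^2$ moment generating function, $e_i(z)$ has mean one when $z(I_i)$ is centered Gaussian with the covariance of $U(I_i)$.

We also use one bootstrap vector $U^e\sim\mathcal N(0,\Sigma)$, independent of $U$. As in dBiRS, each machine computes its part of $U^e$ from shared multipliers. For $\tau\in(0,1)$ put
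$$U^{(1)}=\sqrt{1-\tau^2}\,U+\tau U^e,\qquad U^{(2)}=\tau U-\sqrt{1-\tau^2}\,U^e .$$
These vectors are independent, and each has covariance $\Sigma$. We search with $E_i=e_i(U^{(1)})$ and confirm with $E_i'=e_i(U^{(2)})$.

### 2.2 Detection with gap weights

For $\varepsilon>0$ and a set of segments $X=\{i_1<\dots<i_l\}$, define
$$w(X)=\frac1p\prod_{u=1}^{l-1}\frac1{i_{u+1}-i_u}\prod_{i\in X}\varepsilon E_i,\qquad w(\emptyset)=1 .$$
The first segment pays for a genome-wide search. Each later one pays only for the distance to its predecessor. With all the data in one place, we would maximize $w$.

### 2.3 Detection over multiple blocks

Fix $\delta\in[0,1)$. The segments are divided into $K\asymp p^{1-\delta}$ consecutive blocks of $D=\lceil p^\delta\rceil$ segments, of which the first and last may be shorter. Each machine holds the scores of one block.

In each round of an *$R$-round protocol*, every machine either stays silent or sends one message of unlimited length. Its action may depend on its block, on shared randomness and on all messages of earlier rounds, which the central machine relays free of charge. The output $\hat S$ is a function of the messages and the shared randomness. The cost is the total number $N$ of messages. Thus dBiRS has $R=1$ and $N=K$.

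> **Algorithm 1: Distributed gap search**
>
> **Input:** budget exponent $a\ge0$; rounds $R$; level $\alpha$; tuning parameters $m,\tau,\varepsilon$.
>
> 1. Set $L_0=\emptyset$.
> 2. In round $t=1,\dots,R$, the machine holding block $B$ reports $(i,E_i,E_i')$ for each $i\in B\setminus L_{t-1}$ such that
> $$\max_{X\subset L_{t-1}\cup B,\ X\ni i}w(X)\ \ge\ p^{-a}\max_{X\subset L_{t-1}\cup B}w(X).$$
> It stays silent if there is no such $i$. The central machine adds the reported segments to $L_{t-1}$ to form $L_t$.
> 3. Let $\hat S_0$ maximize $w$ over the subsets of $L_R$.
>
> **Output:** $\hat S=\{i\in\hat S_0:E_i'\ge|\hat S_0|/\alpha\}$.

The number of messages is at most $|L_R|$. Since $w$ is a product along a chain, one forward and one backward pass of dynamic programming give all the maxima in step 2, in $O\{(|L_{t-1}|+D)^2\}$ operations per machine.

### 2.4 Theoretical guarantees

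A *profile* $(r,b)$ consists of strengths $r_1,\dots,r_k$ and gap exponents $b_1,\dots,b_{k-1}\in[0,1]$. Put $b_0=b_k=1$ and $[k]=\{1,\dots,k\}$. A *locus* is a maximal run of indices in $[k]$ linked by exponents $b_j<\delta$. Let $\Theta(r,b)$ be the set of $\beta$ for which $S^*=\{x_1<\dots<x_k\}$ satisfies
$$x_{j+1}-x_j\le p^{b_j},\qquad \lambda_{x_j}\ge 2r_j\log p,$$
each signal segment has at most $m$ nonzero effects, and the signals of each locus lie in one block.

The limit of decay is the **gap condition**
$$\sum_{j=u}^{v}r_j\ \ge\ \sum_{j=u-1}^{v}b_j-\max_{u-1\le j\le v}b_j\qquad\text{for all }1\le u\le v\le k. \tag{G}$$
In particular, each signal must pay for the distance to its nearest neighbor. All signals together must pay for one genome-wide search and for every gap.

To describe the message cost, put $b(i,j)=b(j,i)=\max\{b_i,\dots,b_{j-1}\}$ for $0\le i<j\le k$. For $A\subset[k]$, let $c(A)$ be the sum of $b(i,j)$ over consecutive elements $i<j$ of $\{0\}\cup A$, and let
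$$f(A)=c(A)-r(A),\qquad r(A)=\sum_{j\in A}r_j .$$
Informally, the signals in $A$ can be placed in $p^{c(A)}$ ways and have likelihood ratio $p^{r(A)}$. Condition (G) says that $[k]$ minimizes $f$. For a locus $C$ and a set $H$ disjoint from it, define
$$d(C\mid H)=\min_{A\subset H}f(A\cup C)-\min_{A\subset H}f(A).$$
One can think of $p^{d(C\mid H)}$ as the number of null machines that look as promising as the one holding $C$, once the signals in $H$ have been reported.

A *schedule* assigns each locus $C$ to a round in $\{1,\dots,R\}$. Let $H(C)$ be the union of the loci assigned to earlier rounds. The **message exponent** is
$$a_R=\min_{\text{schedules}}\ \max_C\ d\big(C\mid H(C)\big).$$
For $a\ge0$, we call a profile *$(a,R)$-feasible* if (G) holds and $a_R\le a$.

Theorems 2 and 3 show that feasibility characterizes exact recovery with $k+p^a$ messages in $R$ rounds, up to an arbitrarily small change in the strengths. When (G) fails, even a centralized procedure fails. Theorem 1 controls the family-wise error rate whether or not the signals are recoverable.

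## 3 Examples

For a fixed profile with all $b_j\ne\delta$, both $f$ and $a_R$ are continuous in $r$. So Algorithm 1 succeeds if (G) holds strictly and $a>a_R$, and every protocol fails if (G) fails or $a<a_R$.

**Equal signals.** Let $r_j=r$ and $b_j=b$. Then (G) reads
$$r\ge b+\frac{1-b}{k}.$$
Taking $b=1$ gives the classical threshold $r=1$. For $b<1$, a long chain can be recovered down to $r=b$, although no two of its signals need be adjacent.

If $b>\delta$, each signal is its own locus. Every schedule has a locus with $H(C)=\emptyset$, so $a_R=a_1=1-r$ for all $R$. Extra rounds save nothing.

Now take $\Sigma=I$, $s=0$ and strengths exactly $r<1$. With probability tending to one, all signal scores stay below the level-$\alpha$ critical value of $\|U\|_\infty$. The central step of dBiRS opens with that test. With exact critical values it therefore returns nothing with limiting probability at least $1-\alpha$. Algorithm 1 recovers every signal in one round as soon as $r>b+(1-b)/k$.

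**A decaying cascade.** Let $b_j=1-j\theta$ for $j<k$ and $r_j=b_{j-1}+\sigma$, where $0<\sigma<\theta$ and $(k-1)\theta<1-\delta$. Only the first signal is genome-wide significant. For nonempty $A$,
$$f(A)=\theta(\max A-|A|)-\sigma|A| .$$
Hence (G) holds strictly, and $d(\{i\}\mid[j])=(i-j-1)\theta-\sigma$ for $i>j$. The greedy schedule is optimal by Lemma 1(iv), and it gives
$$a_R=(\lceil k/R\rceil-1)\theta-\sigma .$$
With $k$ rounds, $k$ messages suffice. With $k-1$ rounds, polynomially many are necessary. For large $k$ and $k\theta$ close to $1-\delta$, the cost is about $K^{1/R}$.

For instance, take $K\asymp p^{1/2}$, strengths $(1.05,0.90,0.75,0.60)$ and gap exponents $(0.85,0.70,0.55)$. The least number of messages is as follows.

| Rounds | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Messages | $p^{0.4+o(1)}$ | $p^{0.1+o(1)}$ | $p^{0.1+o(1)}$ | at most $4$ |

## 4 Discussion

The decay that a search can tolerate is set by the distances between signals. Distributing the search costs no power when all machines may report. Under a smaller budget, the cost depends on the order in which the loci can reveal one another.

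The results are first-order statements in the Gaussian score model with known $\Sigma$, and we have not studied the algorithm numerically. We count messages and not bits, which strengthens the lower bound. Theorems 2 and 3 assume independent segments and $k=p^{o(1)}$. They therefore do not cover the long-range dependence or the polynomially long regions allowed by Wang et al. (2025). The sharp constants in those settings remain open.

## Appendix: Theoretical Guarantees

### A.1 Family-wise error rate control

**Theorem 1.** *For every $\mu$, every $\Sigma$ and all tuning parameters, Algorithm 1 satisfies $\mathbb P(\hat S\not\subset S^*)\le\alpha$.*

### A.2 Detection accuracy analysis

Let $p\to\infty$. The profile, $k\ge 1$, $a\ge0$ and $R$ may depend on $p$. The quantities $\alpha$, $\delta$, $\eta>0$ and $\bar r<\infty$ are fixed. We use the following conditions.

(a) $\Sigma$ is block diagonal with respect to the segments.

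(b) $0<r_j\le\bar r$ and $|b_j-\delta|\ge\eta$ for all $j$, including $b_0$ and $b_k$. Also $R\log(2k)=o(\log p)$.

(c) $\tau\to0$, $\log(1/\varepsilon)=o(\log p)$, $\varepsilon k\log p\to0$, and $m(s+\log\log p)+\log k=o(\tau^2\log p)$.

Tuning parameters satisfying (c) exist whenever $m(s+\log\log p)+\log k=o(\log p)$. Under (b), the requirement that each locus lie in one block is mild. If the block boundaries are shifted uniformly at random, a given configuration violates it with probability at most $kp^{-\eta}$.

Write $r\pm\eta$ for the vector with entries $r_j\pm\eta$.

**Theorem 2.** *Assume (a)–(c), and let $(r-\eta,b)$ be $(a,R)$-feasible. Then Algorithm 1 satisfies*
$$\inf_{\beta\in\Theta(r,b)}\mathbb P\big(\hat S=S^*,\ |L_R|\le k+p^a/2\big)\to1 .$$

**Theorem 3.** *Assume (a) and (b), and let $(r+\eta,b)$ not be $(a,R)$-feasible. Then every $R$-round protocol, even one that knows $(r,b)$, satisfies*
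$$\inf_{\beta\in\Theta(r,b)}\mathbb P\big(\hat S=S^*,\ N\le k+p^a\big)\to0 .$$
*If $(r+\eta,b)$ violates (G), then $\inf_{\beta\in\Theta(r,b)}\mathbb P(\hat S=S^*)\to0$ for every estimator based on all of $U$.*

**Corollary 1.** *Assume (a)–(c), and let $(r-\eta,b)$ satisfy (G). Then Algorithm 1 with $R=1$ and $a=1-\delta$ recovers $S^*$ and reports at most $K+k$ segments, with probability tending to one uniformly over $\Theta(r,b)$.*

## Supplementary Material

### S1 Properties of the function $f$

Put $b(j,A)=\min_{i\in\{0\}\cup A}b(i,j)$ for $j\notin A$. Since $b(i,i')=\max\{b(i,j),b(j,i')\}$ for $i<j<i'$, we have
$$c(A\cup\{j\})-c(A)=b(j,A). \tag{1}$$
The right side is nonincreasing in $A$. Hence $f$ is submodular:
$$f(A\cup T)-f(A)\le f(T)-f(A\cap T). \tag{2}$$

The complement of $A$ in $[k]$ is a disjoint union of maximal runs $\{u,\dots,v\}$. The difference $c([k])-c(A)$ is the sum, over these runs, of the right side of (G). So (G) is equivalent to $f([k])\le f(A)$ for all $A$.

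**Lemma 1.** *Assume (G) and $|b_j-\delta|\ge\eta$ for all $j$. Let $C$ be a locus and $j_C=\min C$.*

*(i) If $A\cap C\ne\emptyset$, then $f(A\cup C)\le f(A)$.*

*(ii) If $A\cap C=\emptyset$, then $f(A\cup C)-f(A)\le b(j_C,A)-\delta-\eta$.*

*(iii) Let $H\cap C=\emptyset$. For every $A$ there is $A'$ with $A\cup C\subset A'\subset A\cup H\cup C$ and $f(A')-f(A)\le\max\{d(C\mid H),0\}$.*

*(iv) Put $H_0=\emptyset$, and form $H_t$ by adding to $H_{t-1}$ all remaining loci $C$ with $d(C\mid H_{t-1})\le a$. Then $a_R\le a$ if and only if $H_R=[k]$.*

*Proof.* (i) If $A$ meets $C$ and $j\in C\setminus A$, the minimum defining $b(j,A)$ is attained inside $C$. By (1), $f(A\cup C)-f(A)$ therefore depends on $A$ only through $A\cap C$. Replace $A$ by $[k]\setminus(C\setminus A)$ and apply (G).

(ii) Let $\iota$ be the sum of the exponents $b_j$ with $j,j+1\in C$. Adding the elements of $C$ from left to right gives
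$$f(A\cup C)-f(A)=b(j_C,A)+\iota-r(C).$$
For $A=[k]\setminus C$, condition (G) yields $r(C)-\iota\ge b(j_C,[k]\setminus C)\ge\delta+\eta$. Substituting this bound proves (ii).

(iii) If $A$ meets $C$, take $A'=A\cup C$ and use (i). Otherwise let $T\subset H$ minimize $f(T\cup C)$, and take $A'=A\cup T\cup C$. By (2),
$$f(A')-f(A)\le f(T\cup C)-f(A\cap T)\le d(C\mid H). \tag{3}$$

(iv) Let $H\subset H'$ be disjoint from $C$. Applying (3) to a minimizer $A$ of $f$ over the subsets of $H'$ gives $d(C\mid H')\le d(C\mid H)$. If a schedule has all its values $d(C\mid H(C))$ at most $a$, induction then shows that $H_t$ contains the loci of its first $t$ rounds. Conversely, if $H_R=[k]$, the sets $H_t$ define such a schedule. ∎

### S2 Proof of Theorem 1

The set $\hat S_0$ is a function of $U^{(1)}$, so it is independent of $U^{(2)}$. For null $i$ we have $\mathbb EE_i'=1$. Given $U^{(1)}$, Markov's inequality shows that each null element of $\hat S_0$ is confirmed with probability at most $\alpha/|\hat S_0|$. Summing over $\hat S_0$ proves the claim. ∎

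### S3 Proofs of Theorem 2 and Corollary 1

In this section $f$ and $d$ are computed with the strengths $r-\eta$. Condition (G) then gives $r_j\ge\eta$. Write $x_A=\{x_j:j\in A\}$. All bounds are uniform over $\Theta(r,b)$.

Let $\rho(i,X)$ be the distance from $i\notin X$ to $X$, with $\rho(i,\emptyset)=p$. Inserting $i$ between neighbors at distances $\rho_1$ and $\rho_2$ multiplies $w$ by $\varepsilon E_i(1/\rho_1+1/\rho_2)$. Inserting it at an end, or into the empty set, multiplies $w$ by $\varepsilon E_i/\rho(i,X)$. Hence
$$\frac{\varepsilon E_i}{\rho(i,X)}\le\frac{w(X\cup\{i\})}{w(X)}\le\frac{2\varepsilon E_i}{\rho(i,X)}. \tag{4}$$

**Step 1: signal segments.** Let $J$ be the support of $\beta$ in segment $x_j$. Projecting the whitened scores on the direction of their mean gives
$$Q_J(U^{(1)})^{1/2}\ge\{(1-\tau^2)\lambda_{x_j}\}^{1/2}-|\xi_j|,\qquad Q_J(U^{(2)})^{1/2}\ge\tau\lambda_{x_j}^{1/2}-|\xi_j'|,$$
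where $\xi_j$ and $\xi_j'$ are standard normal. With probability tending to one, all $2k$ of these variables are at most $2(\log k+\log\log p)^{1/2}$ in absolute value. By (c), this bound is $o(\tau\sqrt{\log p})$. Also $|\mathcal J_i|\le2^{sm}$ and $\nu_J\le m$. So for large $p$ and all $j$,
$$E_{x_j}\ge p^{r_j-\eta/4},\qquad E'_{x_j}\ge k/\alpha. \tag{5}$$

We have $\rho(x_j,x_A)\le kp^{b(j,A)}$ and $\varepsilon/k\ge p^{-\eta/4}$. Adding indices one at a time, and using (1), (4) and (5), we obtain
$$\frac{w(x_{A'})}{w(x_A)}\ge p^{f(A)-f(A')+\eta|A'\setminus A|/2}\qquad\text{for all }A\subset A'\subset[k]. \tag{6}$$

**Step 2: null segments.** For a set $V$ of $l\ge1$ null segments, let $\omega(V)$ be the average, over the $l!$ orderings $v_1,\dots,v_l$ of $V$, of
$$\prod_{u=1}^l\frac{2\varepsilon E_{v_u}}{\rho(v_u,\,S^*\cup\{v_1,\dots,v_{u-1}\})}.$$
Since $\rho$ is nonincreasing in its second argument, (4) gives
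$$w(T\cup V)\le\omega(V)\,w(T)\qquad\text{for every }T\subset S^*. \tag{7}$$

The null $E_i$ are independent with mean one. For nonempty $X$, we have $\sum_{i\notin X}1/\rho(i,X)\le2|X|(1+\log p)$. Put $z=4\varepsilon(1+\log p)$ and $\Delta=\sum_V|V|\,\omega(V)$. Then
$$\mathbb E\Delta\le\sum_{l\ge1}l\binom{k+l-1}{l}z^l=\frac{kz}{(1-z)^{k+1}}\to0 .$$
From now on, assume (5), (6) and $\Delta<1/2$.

By (7), deleting the null elements of a set strictly increases its weight. So, among the subsets of any given collection of segments, every maximizer of $w$ has the form $x_A$.

A reported null segment belongs to a set $X$ with $w(X)\ge p^{-a}w(X\cap S^*)$. It therefore belongs to a set $V$ with $\omega(V)\ge p^{-a}$. These sets contain at most $p^a\Delta$ segments in total, so $|L_R|\le k+p^a/2$.

**Step 3: every signal is reported.** Take a schedule with $d(C\mid H(C))\le a$ for all $C$. We show by induction that $x_C\subset L_t$ for each locus $C$ assigned to round $t$.

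Let $B$ be the block containing $x_C$, and let $x_A$ maximize $w$ over the subsets of $L_{t-1}\cup B$. Take $A'$ from Lemma 1(iii) with $H=H(C)$. By the induction hypothesis, $x_{A'}\subset L_{t-1}\cup B$. By (6), $w(x_{A'})\ge p^{-a}w(x_A)$. Since $x_C\subset x_{A'}$, every element of $x_C$ has been reported by the end of round $t$.

Thus $S^*\subset L_R$. By (G) and (6), $w(S^*)>w(x_A)$ for all $A\ne[k]$, so $\hat S_0=S^*$. By (5), all its elements are confirmed. This proves Theorem 2.

For Corollary 1, Lemma 1(ii) with $A=\emptyset$ gives $a_1=\max_Cf(C)\le1-\delta-\eta$. Apply Theorem 2, and note that $p^{1-\delta}/2\le K$. ∎

### S4 Proof of Theorem 3

In this section $f$ and $d$ are computed with the strengths $r+\eta$, and $\zeta=\eta/10$. Call an event *likely* if its complement has probability at most $p^{-\gamma}$ for large $p$, where $\gamma>0$ depends only on $\eta$ and $\bar r$. We decrease $\gamma$ finitely many times. Since $k=p^{o(1)}$, an intersection of polynomially many (in $k$) likely events is likely. Shared randomness is independent of the positions and the scores, and we include it in the data.

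We use the following bound. Let $Y$ be a discrete random variable, and let $\pi^*$ be the posterior probability of its true value given some observations. If $\mathcal S$ is a set of at most $M$ values determined by those observations, then for $q>0$,
$$\mathbb P(Y\in\mathcal S)\le\mathbb P(\pi^*>q)+Mq. \tag{8}$$
Indeed, the elements of $\mathcal S$ with posterior probability at most $q$ have total posterior probability at most $Mq$.

**Step 1: a prior on the positions.** Put $x_0=0$, $g_0=p/2$ and $g_j=\min\{p^{b_j},p/(2k)\}$ for $1\le j<k$. Draw the gaps $x_{j+1}-x_j$ independently and uniformly from $\{1,1+k,1+2k,\dots\}\cap[1,g_j]$. Call this law $\pi$. Then $x_k\le p$ and
$$x_j\equiv j\pmod k. \tag{9}$$

For $i<j$, let $\pi_{ij}$ be the mass function of $x_j-x_i$. Conditioning on all gaps but the one with the largest exponent gives
$$\pi_{ij}\le2k^2p^{-b(i,j)}\le p^{-b(i,j)+\zeta}$$
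everywhere. The variable $x_j-x_i$ takes at most $kp^{b(i,j)}$ values. So it is likely that $\pi_{ij}(x_j-x_i)\ge p^{-b(i,j)-\zeta}$ for all $i<j$.

Let $i<j<i'$ be the neighbors of $j$ in $\{0\}\cup A$. The conditional mass function of $x_j$ given $x_A$ is $\pi_{ij}\pi_{ji'}/\pi_{ii'}$, or $\pi_{ij}$ if there is no right neighbor. It is therefore likely that
$$\max_v\pi(x_j=v\mid x_A)\le p^{-b(j,A)+3\zeta}\qquad\text{for all }A\text{ and }j\notin A. \tag{10}$$

Let $\mathcal B$ be the event that each locus lies in one block and that different loci lie in different blocks. A locus spans at most $kp^{\delta-\eta}$ segments, so it crosses a boundary with probability $O(k^3p^{-\eta})$. A gap between two loci is at most $D$ with probability $O(k^2p^{-\eta})$. Hence $\mathcal B$ is likely.

**Step 2: comparison models.** For $W\subset[k]$, *model $W$* draws $x\sim\pi$. For each $j\in W$ it places an effect of energy $2r_j\log p$ on the first variant of segment $x_j$. All other segments are null. We couple the models by using the same positions, noise and shared randomness. On $\mathcal B$, the effects of model $[k]$ lie in $\Theta(r,b)$. So it suffices to show that the probability of success tends to zero in model $[k]$.

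Let $\xi_i$ be the standardized score of the first variant of segment $i$. The likelihood ratio for signal $j$ at segment $i$ is
$$\Lambda_j(i)=\exp\big(\sqrt{2r_j\log p}\,\xi_i-r_j\log p\big).$$
In model $W$, a Gaussian tail bound makes it likely that $\Lambda_j(x_j)\le p^{r_j+\zeta}$ for all $j\in W$. Together with (1) and (10), this gives
$$\pi(x_T\mid x_A)\prod_{j\in T\setminus A}\Lambda_j(x_j)\le p^{f(A)-f(T)-6\zeta|T\setminus A|}\qquad\text{for all }A\subset T\subset W. \tag{11}$$

Fix $A\subset W$, and suppose that $x_A$ is revealed along with the data. The posterior probability of a position vector $x'$ is
$$\frac1Z\,\pi(x'\mid x_A)\prod_{j\in W\setminus A}\Lambda_j(x'_j), \tag{12}$$
where $Z$ is the normalizing sum. Given $x_A$, $Z$ is the likelihood ratio of model $W$ to model $A$. Hence
$$\mathbb P_W(Z<p^{-\zeta})=\mathbb E_A\big[Z\,\mathbf 1\{Z<p^{-\zeta}\}\big]\le p^{-\zeta}. \tag{13}$$

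**Step 3: the gap condition fails.** Suppose that $f(A)<f([k])$ for some $A$. Take $W=T=[k]$ in (11)–(13). It is likely that the true $x$ has posterior probability at most $p^{-5\zeta}$. By (8) with $M=1$, every estimator succeeds with probability tending to zero. This proves the last assertion of the theorem. From now on, assume that (G) holds and $a_R>a$.

**Step 4: the machine holding a locus is hard to guess.** Let $Y_C$ be the machine holding segment $x_{j_C}$, and let $B$ be its block. Let $H$ be a union of loci other than $C$, and let $W$ be either $H$ or $H\cup C$. Let $A$ minimize $f$ over the subsets of $H$, and write $d=d(C\mid H)$. We claim that in model $W$, given the data and $x_A$, it is likely that
$$\text{the true value of }Y_C\text{ has posterior probability at most }p^{-d-3\zeta}. \tag{14}$$

This posterior probability is $Z'/Z$, where $Z'$ is the part of the sum $Z$ with $x'_{j_C}\in B$. Condition on $x$ and on the scores in segments $x_1,\dots,x_k$. If $x_j'\ne x_j$, then (9) shows that $x_j'$ is not one of these segments. The corresponding factors $\Lambda_j(x_j')$ are thus independent with mean one. Grouping the vectors $x'$ by $T=\{j\in W:x_j'=x_j\}$ bounds the conditional mean of $Z'$ by
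$$\sum_{A\subset T\subset W}\pi\big(x_T'=x_T,\ x'_{j_C}\in B\mid x_A\big)\prod_{j\in T\setminus A}\Lambda_j(x_j).$$

We bound the terms on the likely event where (10) and (11) hold.

* If $T$ meets $C$, Lemma 1(i) gives $f(T)\ge f\{(T\cap H)\cup C\}\ge f(A)+d$. By (11), the term is at most $p^{-d-6\zeta|T\setminus A|}$, and $|T\setminus A|\ge1$.
* If $T\subset H$, then (10) and Lemma 1(ii) give
$$\pi(x'_{j_C}\in B\mid x_T)\le p^{\delta-b(j_C,T)+4\zeta}\le p^{f(T)-f(T\cup C)-6\zeta}.$$
By (11), the term is at most $p^{-d-6\zeta-6\zeta|T\setminus A|}$.

Since $\sum_{T\supset A}p^{-6\zeta|T\setminus A|}\le(1+p^{-6\zeta})^k\le1+2kp^{-6\zeta}$ for large $p$, the whole sum is at most $4kp^{-d-6\zeta}$. Markov's inequality makes $Z'\le4kp^{-d-5\zeta}$ likely. Together with (13), this proves (14).

**Step 5: loci stay silent until their turn.** Let $H_t$ be the sets of Lemma 1(iv). Since $a_R>a$, we have $H_R\ne[k]$. Let $N_t$ be the number of messages in the first $t$ rounds. Put $n_t=p^a+(R+2-t)k$, so that $n_0\le p^{a+\zeta}$ for large $p$. Define
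$$\psi_t=\max_{W,C}\ \mathbb P_W\big(Y_C\text{ speaks in round }t,\ N_t\le n_t\big),$$
where $W$ ranges over unions of loci containing $H_{t-1}$, and $C$ ranges over loci outside $H_t$. Put $\Psi_t=\psi_1+\dots+\psi_t$ and $\Psi_0=0$.

Let $W$ and $W'$ be unions of loci containing $H_t$. We first show that
$$\mathbb P\big(\mathcal B,\ N_t\le n_{t+1}\text{ in model }W,\ \text{the two transcripts differ by round }t\big)\le2k\Psi_t. \tag{15}$$
On $\mathcal B$, the data of the two models differ only at machines $Y_C$ with $C$ outside $H_t$. In the first round $u\le t$ at which the transcripts differ, one of these machines must speak in at least one model. All other machines act identically in that round, so $N_u\le n_{t+1}+k\le n_u$ in both models. A union bound over $u$, $C$ and the two models proves (15).

Now let $W\supset H_t$ be a union of loci, and let $C$ lie outside $H_{t+1}$. Then $d(C\mid H_t)>a$. Put $W'=H_t\cup(W\cap C)$. In model $W'$, let $\mathcal S$ be the set of machines that speak in round $t+1$ if there are at most $n_t$ of them, and let $\mathcal S=\emptyset$ otherwise. This set is determined by the data. By (8) and (14), the event $Y_C\notin\mathcal S$ is likely.

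Suppose that $\mathcal B$ holds, that the two transcripts agree through round $t$, and that in model $W$ the machine $Y_C$ speaks in round $t+1$ with $N_{t+1}\le n_{t+1}$. This machine has the same data and history in model $W'$, so it speaks there too. At most $n_{t+1}+k=n_t$ machines speak in that round of model $W'$. Hence $Y_C\in\mathcal S$. With (15), we conclude that
$$\psi_{t+1}\le2k\Psi_t+p^{-\gamma}.$$
It follows that $\Psi_R\le(2k+1)^Rp^{-\gamma}$. By (b), $k\Psi_R\to0$.

**Step 6: conclusion.** Choose a locus $C$ outside $H_R$, and put $W'=[k]\setminus C$. Note that $n_{R+1}=k+p^a$. By (15), the probability of success in model $[k]$ is at most
$$\mathbb P_{W'}\big(\hat S=\{x_1,\dots,x_k\}\big)+2k\Psi_R+\mathbb P(\mathcal B^c).$$
In model $W'$, the data are independent of $x_C$ given $x_{W'}$. By (10), it is likely that the true $x$ has posterior probability at most $p^{-b(j_C,W')+3\zeta}\le p^{-7\zeta}$ given the data and $x_{W'}$. By (8) with $M=1$, the first term tends to zero. So do the other two. ∎

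## References

Amiraz, C., Krauthgamer, R. and Nadler, B. (2022). Distributed sparse normal means estimation with sublinear communication. *Information and Inference*; arXiv:2102.03060.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*; arXiv:1506.07216.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Annals of Statistics* 46, 1837–1875.

Cai, T. T. and Wei, H. (2022). Distributed adaptive Gaussian mean estimation with unknown variance: Interactive protocol helps adaptation. *Annals of Statistics* 50, 1992–2020.

Cao, H. and Wu, W. B. (2022). Testing and estimation for clustered signals. *Bernoulli*; arXiv:2104.14525.

Jeng, X. J., Cai, T. T. and Li, H. (2010). Optimal sparse segment identification with application in copy number variation analysis. *Journal of the American Statistical Association* 105, 1156–1166.

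Jin, Y., Kim, Y.-H. and Rao, B. D. (2011). Limits on support recovery of sparse signals via multiple-access communication techniques. *IEEE Transactions on Information Theory* 57; arXiv:1003.0888.

Li, Z., Liu, Y. and Lin, X. (2022). Simultaneous detection of signal regions using quadratic scan statistics with applications to whole genome association studies. *Journal of the American Statistical Association* 117, 823–834.

Liu, S., Li, Z., Zhang, Y. and Yin, J. (2025). Exact recovery in the double sparse model: Sufficient and necessary signal conditions. arXiv:2501.04551.

Mossel, E., Niles-Weed, J., Sohn, Y., Sun, N. and Zadik, I. (2023). Sharp thresholds in inference of planted subgraphs. *COLT*.

Pournaderi, M. (2026). Finite-sample FDR control for greedy aggregation over networks. arXiv:2609.14170.

Rago, C., Willett, P. and Bar-Shalom, Y. (1996). Censoring sensors: A low-communication-rate scheme for distributed detection. *IEEE Transactions on Aerospace and Electronic Systems* 32, 554–568.

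Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* 110, 597–614.

Roeder, K. and Wasserman, L. (2009). Genome-wide significance levels and weighted hypothesis testing. *Statistical Science* 24; arXiv:1010.4637.

Verdú, S. and Han, T. S. (1994). A general formula for channel capacity. *IEEE Transactions on Information Theory* 40, 1147–1157.

Vovk, V. and Wang, R. (2021). E-values: Calibration, combination and applications. *Annals of Statistics* 49, 1736–1754.

Wang, F., Zhang, W. and Yao, F. (2025). Computationally efficient whole-genome signal region detection for quantitative and binary traits. arXiv:2501.13366.

Zhang, W., Wang, F. and Yao, F. (2023). Fast signal region detection with application to whole genome association studies. arXiv:2305.08172.
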